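# Ties for Free: The Minimax Price of a Lovász Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that sees only noisy comparisons between sets must assemble each descent direction from many duels. For a bounded submodular function on $n$ elements, locally unbiased reconstruction of the canonical Lovász subgradient to mean squared error $\varepsilon$ is known to cost $\Theta(Jn/\varepsilon)$ duels at a point with $J$ equal tie blocks. We show that the minimax cost over all estimators is
$$\Theta\big(\min\{J,1/\varepsilon\}\,\log(1+n\varepsilon)/\varepsilon^{2}\big),$$
and we determine it up to constant factors for every tie profile. At fixed accuracy and distinct coordinates, the cost falls from $n^2$ to $\log n$. The estimator finds long stretches of the sorted order that can be treated as tied. To do so it must compare sets whose values do not enter the subgradient. The matching lower bound holds even if any subgradient is accepted. As a consequence, Euclidean projection onto the base polytope has the same worst-case cost as one greedy vector, and the minimum-norm base costs $\Theta(\varepsilon^{-2}\log n)$ duels for $n\ge\varepsilon^{-2}$.

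## 1 Introduction

When sets are judged by preference, the learner hears which of two candidates won and never sees a score. If the hidden objective is submodular, its Lovász extension is convex and first-order methods apply. Each subgradient, however, is a list of $n$ value gaps along a sorted chain, and it has to be paid for in comparisons.

Anonymous (2026) isolated this cost and showed that it depends on the ties among the coordinates of the query point. For tie blocks of sizes $m_1,\dots,m_J$, regular locally unbiased estimation of the block-averaged subgradient to mean squared error (MSE) $\varepsilon$ takes $\Theta((\sum_j\sqrt{m_j})^2/\varepsilon)$ duels. Every block is charged. That paper notes that its lower bound excludes biased estimators and other subgradients. This suggests a question it does not pursue. How many of the blocks does a learner actually have to pay for?

Sparsity alone does not answer it. Subgradients have bounded $\ell_1$ norm, so few coordinates are large, but those coordinates can cancel. Suppose the objective is the cut function of one directed edge between neighbours $i,i+1$ in the sorted order. The direction is $e_i-e_{i+1}$, yet all but one of the sets on the chain have value zero. A search along the chain needs $\Omega(n)$ duels. Off the chain the edge is easy to see, because a random subset of any stretch containing both ends cuts it with probability $1/4$.

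We show that every submodular function behaves this way, and that only $O(1/\varepsilon)$ blocks need to be measured. The resulting orders are as follows.

| Query point | Locally unbiased (Anonymous, 2026) | Minimax (this paper) |
|---|---|---|
| Complete tie | $n/\varepsilon$ | $\log(1+n\varepsilon)/\varepsilon^2$ |
| $J$ equal blocks | $Jn/\varepsilon$ | $\min\{J,1/\varepsilon\}\log(1+n\varepsilon)/\varepsilon^2$ |
| Distinct coordinates | $n^2/\varepsilon$ | $\min\{n,1/\varepsilon\}\log(1+n\varepsilon)/\varepsilon^2$ |

**Contributions.**

- **The minimax law.** We determine the cost of a direction for every tie profile, with no logarithmic gap. Allowing an arbitrary subgradient changes it by at most a constant factor (Theorem 10).
- **Free ties.** Any tie partition can be coarsened to $O(1/\varepsilon)$ blocks while moving the direction by $O(\varepsilon)$ in squared norm. Noisy search finds the blocks that matter (Proposition 2 and Lemma 4).
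- **Projection at the cost of one direction.** We obtain the optimal cost of projecting onto the base polytope and, for $n\ge\varepsilon^{-2}$, of estimating the minimum-norm base (Theorem 13).
- **What the saving requires.** The cost is at least linear in $J$ for procedures that are nonadaptive or that compare only sets compatible with the query point (Proposition 14).

## 2 Background

**Directions from comparisons.** Sho & Ito (2026) introduced submodular minimization with a dueling oracle and estimated the greedy vector one gap at a time. Anonymous (2026) is the closest work, and we use its model, its target and its two unbiased primitives. Chayti et al. (2026) also construct unbiased gap estimates. For smooth objectives, Chen et al. (2026) determine the minimax cost of a gradient under noisy comparisons and find it quadratic in the dimension. Cai et al. (2022) use one-bit compressed sensing when the gradient is sparse.

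**Sparse vectors and sparse subgradients.** Thresholding attains the minimax rate on an $\ell_1$ ball (Donoho & Johnstone, 1994), and Arias-Castro et al. (2013) bound what adaptive linear measurements can add for sparse vectors. Jia et al. (2019) exploit sparsity of Shapley values. Our single-block rate is the classical $\ell_1$-ball rate. With exact values, Chakrabarty et al. (2017) sample from differences of greedy vectors by binary search, after computing one greedy vector in full. For integer values in $[-M,M]$, Axelrod et al. (2020) find a specially chosen subgradient at the origin with $\widetilde O(M^2)$ exact queries. They rely on the freedom to choose any ordering at a complete tie.

**The missing case.** At a general point the order of the blocks is prescribed, and a chain of sets gives access only to interval sums of the direction. Thresholding each block still costs at least $J$ duels. We remove this dependence using uniformly random subsets, a probe familiar from submodular maximization (Feige et al., 2011), together with the backtracking search of Feige et al. (1994); see also Karp & Kleinberg (2007). Our hard instances hide later blocks behind earlier ones, in the spirit of layered constructions for exact minimization (Chakrabarty et al., 2022).

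## 3 Setting

Let $n\ge2$. Let $F:2^{[n]}\to\mathbb R$ be submodular with $F(\varnothing)=0$ and $\operatorname{osc}(F):=\max F-\min F\le1$. A duel on $(S,S')$ returns an independent Bernoulli variable with mean $\sigma(b(F(S)-F(S')))$, where $\sigma(u)=1/(1+e^{-u})$ and $b>0$ is known. A general range bound $R$ is handled by replacing $b$ with $bR$ and $\varepsilon$ with $\varepsilon/R^2$.

Write $g(S)=\sum_{i\in S}g_i$. The base polytope is
$$B(F)=\{g:\ g(S)\le F(S)\text{ for all }S,\ g([n])=F([n])\},$$
and the Lovász extension is $f(x)=\max_{g\in B(F)}\langle g,x\rangle$. Every base satisfies $F([n])-F([n]\setminus S)\le g(S)\le F(S)$. Hence
$$|g(S)|\le\operatorname{osc}(F),\qquad \|g\|_1\le2\operatorname{osc}(F).\tag{1}$$

Fix $x\in\mathbb R^n$. List its tie blocks $B_1,\dots,B_J$ by decreasing coordinate value, and put $m_j=|B_j|$ and $H_j=B_1\cup\dots\cup B_{j-1}$. The greedy algorithm shows that every chain of sets is tight for some base, and that
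$$\partial f(x)=\{g\in B(F):\ g(H_j)=F(H_j)\text{ for all }j\}$$
(Bach, 2013).

For an interval $I$ of block indices, let $B_I$ be the union of its blocks and $H_I$ the union of the earlier blocks. Define
$$h_I(U)=F(H_I\cup U)-F(H_I)\quad(U\subseteq B_I),\qquad \omega(I)=\operatorname{osc}(h_I).$$
The description of $\partial f(x)$ shows that the restriction $g_I$ of any subgradient to $B_I$ lies in $B(h_I)$. The *canonical direction* $q=q_x\in\partial f(x)$ concatenates the Shapley vectors $\phi(h_j)$ of the single blocks. At distinct coordinates it is the greedy vector.

A procedure may randomize, choose arbitrary duels adaptively, and stop adaptively. Its *cost* is its expected number of duels, maximized over $F$. Let $Q_x(\varepsilon)$ be the infimum cost of guaranteeing $\mathbb E\|\widehat q-q_x\|_2^2\le\varepsilon$ for all $F$. Let $Q_x^{\rm any}(\varepsilon)\le Q_x(\varepsilon)$ be the same quantity for the loss $\operatorname{dist}(\widehat q,\partial f(x))^2$.

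We use two results of Anonymous (2026). Put $s=\sigma(b)$ and $V=8s(1+s)/(b^2(1-s)^2)$.

- Their Lemma 14 estimates any gap $F(S)-F(S')$ without bias, with second moment at most $V$, from $4/(1-s)$ expected duels.
- Their Lemma 2 and its proof give, on an $m$-element set, a random subset $U$ and weights $\psi(U)\in\mathbb R^m$ with $\phi(h)=\mathbb E[h(U)\psi(U)]$ whenever $h(\varnothing)=0$, and with $\mathbb E\|\psi(U)\|_2^2\le36m$. The construction is symmetric in the elements, so $\mathbb E\,\psi_i(U)^2\le36$.

Averaging $\lceil36V\rceil$ draws gives two kinds of *probe*. A gap probe is unbiased for a chosen gap and has variance at most 1. A block probe is unbiased for $\phi(h_j)$ and has variance at most 1 in each coordinate. Either takes $\Gamma_b=4\lceil36V\rceil/(1-s)$ expected duels, and $\Gamma_b=O(b^{-2})$ for $b\le1$. Constants $c,C$ and those in unsubscripted $O(\cdot)$ are universal.

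## 4 The Price without Unbiasedness

For positive integers $n_1,\dots,n_k$, define
$$G_\varepsilon(n_1,\dots,n_k)=\min\Big\{\sum_{j=1}^k\log\Big(1+\frac{\varepsilon n_j}{p_j}\Big):\ p_j>0,\ \sum_jp_j\le1\Big\}.$$
Sort the block sizes as $m_{(1)}\ge m_{(2)}\ge\cdots$. For $\varepsilon\in(0,1]$, put
$$K=\min\{J,\lfloor1/\varepsilon\rfloor\},\qquad \Lambda_x(\varepsilon)=K\log(1+\varepsilon J)+G_\varepsilon(m_{(1)},\dots,m_{(K)}).\tag{2}$$
We show that the cost has order $\Lambda_x(\varepsilon)/\varepsilon^2$. The first term pays for locating the blocks that matter. The second pays for measuring them, with $p_j$ the share of the error allowed to block $j$. All proofs are in Appendix A.

### 4.1 Achievability by skipping quiet intervals

Submodularity limits how many disjoint stretches of the order can be active.

**Lemma 1 (Oscillation budget).** *The function $\omega$ is monotone under inclusion, and $\sum_I\omega(I)\le2$ for every family of disjoint intervals.*

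**Proposition 2 (Free ties).** *For every $F$, $x$ and $\varepsilon\in(0,1]$, merging consecutive blocks gives a point $x'$ with at most $4/\varepsilon+1$ blocks and $\|q_{x'}-q_x\|_2^2\le32\varepsilon$.*

The merging depends on $F$, so the learner needs a test that cancellation cannot defeat. Draw $U\subseteq B_I$ uniformly, and let $\chi_i=1$ for $i\in U$ and $\chi_i=-1$ otherwise. Since $q_I\in B(h_I)$,
$$\frac12\sum_{i\in B_I}\chi_iq_i\ \le\ D_I:=h_I(U)-\tfrac12h_I(B_I)\ \le\ \omega(I).\tag{3}$$
The left side has order $\|q_I\|_2$ with constant probability. The right side is subject to Lemma 1. The middle is the average of two gaps, so duels can measure it.

**Lemma 3 (Interval test).** *For $\varepsilon\in(0,1]$, there is a test of $I$ using $O(\varepsilon^{-2})$ probes with two properties.*

1. *If $\omega(I)\le\varepsilon$, it raises an alarm with probability less than $1/12$.*
2. *In every case, $\|q_I\|_2^2\Pr(\text{no alarm})\le C\varepsilon^2$.*

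**Lemma 4 (Locating the blocks).** *Let $\varepsilon\in(0,1]$ and $J>1/\varepsilon$. With $O(\varepsilon^{-3}\log(1+\varepsilon J))$ expected probes, one can select $A\subseteq[J]$ such that*
$$\mathbb E|A|\le C/\varepsilon,\qquad \mathbb E\sum_{j\notin A}\|\phi(h_j)\|_2^2\le C\varepsilon.$$

*Idea.* Sweep from left to right. Search for the point where the test begins to raise alarms, discard the stretch before it, and keep the next block. Each search needs only a constant success probability, since a fresh test checks every discard. This avoids a union bound and the logarithm it would cost.

**Lemma 5 (Measuring one block).** *For a block of size $m$ with Shapley vector $\phi$, and $\varepsilon,p\in(0,1]$, there is an estimator using $O(\varepsilon^{-2}\log(1+\varepsilon m/p))$ probes with*
$$\mathbb E\|\widehat\phi-\phi\|_2^2\le4\varepsilon\|\phi\|_1+2\varepsilon p.$$

The full estimator applies Lemma 5 to the selected blocks and returns zero elsewhere.

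**Theorem 6 (Minimax upper bound).** *For every $x$ and $\varepsilon\in(0,1]$, the direction $q_x$ can be estimated with MSE at most $C\varepsilon$ from $C\Lambda_x(\varepsilon)/\varepsilon^2$ expected probes.*

### 4.2 Impossibility from layered objectives

To cover arbitrary subgradients, we need objectives whose subdifferential is a single point. To charge blocks separately, we need each queried set to expose only one of them. One family has both properties.

**Lemma 7 (Layered family).** *For $\theta\in\mathbb R_{\ge0}^n$ with $\|\theta\|_1\le1$, let*
$$F_\theta(S)=-\sum_{j=1}^J\sum_{i\in B_j}\theta_i\,\mathbf 1\{H_j\cup\{i\}\subseteq S\}.$$
*Then $F_\theta$ is submodular, $\operatorname{osc}(F_\theta)\le1$, and $\partial f_\theta(x)=\{-\theta\}$. If $j(S)$ is the first block not contained in $S\ne[n]$, then*
$$F_\theta(S)=-\theta(H_{j(S)})-\theta(S\cap B_{j(S)}).\tag{4}$$

**Lemma 8 (Cost of disjoint regions).** *Let $\varepsilon\in(0,1]$. Take $k\le1/\varepsilon$ disjoint intervals of blocks containing $n_1,\dots,n_k\ge2$ elements. Then*
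$$Q_x^{\rm any}(\varepsilon/160)\ge\frac{G_\varepsilon(n_1,\dots,n_k)}{13\,b^2\varepsilon^2}.$$

*Idea.* Hide spikes of $\theta$ in each region while fixing the region's total mass. By (4), a duel is informative about at most two regions. Choose the number and height of the spikes so that each region's share of the error matches its share of the cost.

**Theorem 9 (Minimax lower bound).** *For every $x$ and $\varepsilon\in(0,1]$,*
$$Q_x^{\rm any}(\varepsilon/160)\ge\frac{\Lambda_x(\varepsilon)}{260\,b^2\varepsilon^2}.$$

Rescaling $\varepsilon$ in the two bounds gives the main result.

**Theorem 10 (Minimax sensing law).** *For every $n\ge2$, $x\in\mathbb R^n$, $b>0$ and $0<\varepsilon\le1/160$,*
$$\frac{c}{b^2}\,\frac{\Lambda_x(\varepsilon)}{\varepsilon^2}\ \le\ Q_x^{\rm any}(\varepsilon)\ \le\ Q_x(\varepsilon)\ \le\ C\,\Gamma_b\,\frac{\Lambda_x(\varepsilon)}{\varepsilon^2}.$$
*For $b\le1$, the two sides differ by a universal factor.*

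**Corollary 11 (Two regimes).** *Let $\varepsilon\le1/160$.*

1. *Every profile has $\Lambda_x(\varepsilon)\le2K\log(1+n\varepsilon)$. For $J$ equal blocks, both costs are $\Theta_b(\min\{J,1/\varepsilon\}\log(1+n\varepsilon)/\varepsilon^2)$.*
2. *Put $\Sigma=\sum_j\sqrt{m_j}$. If $\varepsilon\le1/(\Sigma\sqrt{m_{(1)}})$, both costs are $\Theta_b(\Sigma^2/\varepsilon)$.*

At high accuracy, the second statement extends the law of Anonymous (2026) to all estimators and all subgradients. For equal blocks, that law has the minimax order exactly when $\varepsilon=O(1/n)$. At fixed accuracy and large $n$, every point costs order $\log n$, whatever its ties.

## 5 A Projection for the Price of One Direction

The projection $\Pi_{B(F)}(v)$ determines the proximal map of $f$. For $v=0$ it is the minimum-norm base, whose sublevel sets minimize $F(S)+\lambda|S|$ for every $\lambda$ (Fujishige, 1980; Bach, 2013). Wolfe's method and conditional gradient compute it from a sequence of full greedy vectors (Chakrabarty et al., 2014; Bach, 2013).

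Running Theorem 6 in each of $1/\varepsilon$ conditional-gradient steps would multiply its cost by $1/\varepsilon$. The steps need small bias but tolerate constant variance. We exploit this by randomizing over accuracy levels, following Blanchet & Glynn (2015) and Asi et al. (2021).

**Lemma 12 (Small bias at reduced cost).** *Let $a\in\{2,3\}$ and $\|q\|_2\le2$. Suppose that for every $\delta\in(0,1]$, $q$ can be estimated with MSE $O(\delta)$ from $O(\delta^{-a}\log(2+n\delta))$ expected probes. Then for $\varepsilon\in(0,1]$, $O(\varepsilon^{1-a}\log(2+n\varepsilon))$ expected probes produce $Y$ with*
$$\|\mathbb EY-q\|_2^2=O(\varepsilon),\qquad\mathbb E\|Y-q\|_2^2=O(1).\tag{5}$$

**Theorem 13 (Projection and the minimum-norm base).** *Let $\varepsilon\le1/160$.*

1. *In the worst case over $v\in\mathbb R^n$, the minimax cost of estimating $\Pi_{B(F)}(v)$ to MSE $\varepsilon$ is*
$$\Theta_b\big(\min\{n,1/\varepsilon\}\log(1+n\varepsilon)/\varepsilon^2\big).$$
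2. *For $v=0$, it is $O_b(\varepsilon^{-2}\log(n+1/\varepsilon))$ and $\Omega_b(\varepsilon^{-2}\log(1+n\varepsilon))$. It is therefore $\Theta_b(\varepsilon^{-2}\log n)$ for $n\ge\varepsilon^{-2}$.*

*Idea.* Run stochastic conditional gradient with the directions of Lemma 12. For $v=0$, also round the query point, as Anonymous (2026) does. The iterate has bounded $\ell_1$ norm, so rounding leaves one large block at zero and a few small blocks elsewhere.

## 6 The Scope of the Law

Call $S$ *compatible* with $x$ if $H_j\subseteq S\subseteq H_{j+1}$ for some $j$. The subdifferential depends only on the values of compatible sets, and the estimators of Sho & Ito (2026) and Anonymous (2026) query no others. The interval test does query others, and it chooses them adaptively. Both features are necessary.

**Proposition 14 (Restricted designs).** *Let $J\ge2$ and $\varepsilon\le1/20$. Suppose a procedure guarantees $\mathbb E\operatorname{dist}(\widehat q,\partial f(x))^2\le\varepsilon$ for all $F$. If it is nonadaptive, or if it queries only compatible sets, its cost is at least $\lfloor J/2\rfloor/(20b^2\varepsilon)$.*

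The law concerns Euclidean error. An MSE of $\varepsilon$ controls linear functionals on the cube only to within $\sqrt{n\varepsilon}$. Our results are thus consistent with the $\Omega(n^2)$ duels needed for minimization at fixed accuracy (Anonymous, 2026, Theorem 10), and they do not close the minimization gap in that paper. We have not optimized the constants or the dependence on large $b$, and we report no experiments.

## 7 Conclusion

A learner has to measure only $O(1/\varepsilon)$ tie blocks, and it can find them by comparing sets off the sorted chain. Formula (2) gives the resulting cost up to constants, for every tie profile and for any choice of subgradient. It agrees with the unbiased law at high accuracy and is logarithmic in the dimension at fixed accuracy. In the worst case, a whole projection onto the base polytope costs no more than one direction.

## A Proofs

### A.1 Oscillation and free ties (Lemma 1 and Proposition 2)

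The number $\omega(I)$ is the oscillation of $F$ over the sets between $H_I$ and $H_I\cup B_I$. This family of sets grows with $I$, which proves monotonicity.

For disjoint intervals, choose any $U_I\subseteq B_I$. The sets $H_I$ and $H_I\cup U_I$ together form a chain, so some base $g$ is tight on all of them. By (1),
$$\sum_Ih_I(U_I)=g\Big(\bigcup_IU_I\Big)\in[-1,1].$$
Apply this to maximizers of the $h_I$ and then to minimizers, and subtract. This proves the lemma.

For the proposition, scan from the left. Merge the longest initial interval with $\omega\le\varepsilon$, which may be empty. Leave the next block unmerged, and repeat on the remainder. Every step that leaves a block unmerged consumes an interval with $\omega>\varepsilon$. There are at most $2/\varepsilon$ such steps, and hence at most $4/\varepsilon+1$ new blocks.

An unmerged block keeps its function $h_j$ and its Shapley vector. On a merged interval $I$, both directions lie in $B(h_I)$, so by (1) they differ by at most $4\omega(I)$ in norm. The total squared difference is at most $16\varepsilon\sum_I\omega(I)\le32\varepsilon$. ∎

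### A.2 The interval test (Lemma 3)

We have $D_I=\frac12[h_I(U)-h_I(\varnothing)]+\frac12[h_I(U)-h_I(B_I)]$, which gives the upper bound in (3). The lower bound follows from $h_I(U)\ge q(U)$ and $h_I(B_I)=q(B_I)$.

For $k=1,\dots,\lfloor1/\varepsilon\rfloor$, draw a fresh $U$ and estimate each of these two gaps by averaging $\lceil25/(k\varepsilon)^2\rceil$ probes. This gives a conditionally unbiased estimate $\widehat D_k$ of $D_I$ with variance at most $(k\varepsilon)^2/25$. Raise an alarm if $\widehat D_k\ge2k^2\varepsilon$ for some $k$. The total number of probes is $O(\varepsilon^{-2})$.

By Chebyshev's inequality, trial $k$ has error at least $k^2\varepsilon$ with conditional probability at most $1/(25k^2)$. If $\omega(I)\le\varepsilon$, an alarm requires such an error. Its probability is then at most $\pi^2/150<1/12$.

For the second property, let $\rho=\|q_I\|_2\in(0,2]$ and $X=\sum_i\chi_iq_i$. Since $\mathbb EX^2=\rho^2$ and $\mathbb EX^4\le3\rho^4$, the Paley–Zygmund inequality gives $\Pr(|X|\ge\rho/2)\ge3/16$. Symmetry and (3) give $\Pr(D_I\ge\rho/4)\ge3/32$.

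Put $k_0=\lfloor\sqrt{\rho/(12\varepsilon)}\rfloor\le1/\varepsilon$. For $k\le k_0$ we have $\rho/4\ge3k^2\varepsilon$, so trial $k$ raises an alarm with probability at least $\frac3{32}\cdot\frac{24}{25}>\frac1{12}$. The trials are independent, and therefore
$$\rho^2\Pr(\text{no alarm})\le144\,\varepsilon^2(k_0+1)^4(11/12)^{k_0}\le C\varepsilon^2.\qquad∎$$

### A.3 Locating the blocks (Lemma 4)

**Step 1, one search.** Consider coins $0,\dots,M$ with head probabilities $\alpha_u$, where $\alpha_0=0$ and $\alpha_M=1$. Call $u<M$ a *crossing* if
$$\alpha_u\le11/12\quad\text{and}\quad\max\{\alpha_u,\alpha_{u+1}\}\ge1/12.$$
We adapt the walk of Feige et al. (1994) to find a crossing with probability at least $1/18$ from $O(\log 2M)$ flips.

Use the bisection tree with root $(0,M)$. A node $(l,r)$ has midpoint $w=\lfloor(l+r)/2\rfloor$. If $r-l\ge2$, its children are $(l,w)$ and $(w,r)$. The depth is at most $d=\lceil\log_2M\rceil$. Start at the root, and at each step flip the coins $l,w,r$ of the current node.

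- If $l$ shows heads or $r$ shows tails, move to the parent. This never happens at the root.
- Otherwise, stay if the node is a leaf. At an internal node, move to $(l,w)$ if $w$ shows heads and to $(w,r)$ if it shows tails.

Run $4(d+1)$ steps. Pick one step uniformly and output one of its three coins uniformly, replacing $M$ by $0$.

Call a coin *low* if $\alpha_u<1/12$ and *high* if $\alpha_u>11/12$. A coin that is neither is a crossing. Call a node *valid* if $l$ is low and $r$ is high. Call it *good* if it is a valid leaf or one of its three coins is neither low nor high. Every good node has a crossing among its coins.

Let $\Phi$ be the number of valid nodes minus the number of invalid nodes on the path from the root to the current node, excluding the root. Then $\Phi$ starts at zero, is at most $d$, and changes by at most one per step. At a node that is not good, all three flips show their likely side with probability at least $3/4$. In that event the walk retreats from an invalid node or advances from a valid node to a valid child. Either move raises $\Phi$ by one, so the expected increase is at least $1/2$.

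If $\beta$ is the expected fraction of steps begun at good nodes, it follows that
$$d\ge4(d+1)\big[(1-\beta)/2-\beta\big].$$
Thus $\beta\ge1/6$, and the output is a crossing with probability at least $1/18$.

**Step 2, the sweep.** Put $W=\lceil\varepsilon J\rceil$. While blocks remain, perform the following round. Let $M$ be the smaller of $W$ and the number of remaining blocks, and let $I_u$ consist of the first $u$ of them. For $0<u<M$, flipping coin $u$ means running a fresh test of $I_u$, with heads for an alarm. Coins $0$ and $M$ are deterministic.

Run Step 1 to obtain $u$, and flip coin $u$ once more. On tails, discard $I_u$ and move the next block into $A$, so that $I_{u+1}$ is removed. On heads, do nothing.

Call a round *productive* if it removes $I_{u+1}$ and either $u+1=M$ or $\omega(I_{u+1})>\varepsilon$. Every crossing meets one of these two conditions, by Lemma 3(1) and monotonicity of $\omega$. A crossing also shows tails with probability at least $1/12$. Given the past, each round is therefore productive with probability at least $1/216$.

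At most $J/W+1$ removals have $u+1=M$. By Lemma 1, at most $2/\varepsilon$ have $\omega>\varepsilon$. Every run thus has at most $4/\varepsilon$ productive rounds, and the expected number of rounds is at most $864/\varepsilon$.

A round uses $O(\varepsilon^{-2}\log2W)$ probes and adds at most one block to $A$. Its last flip is fresh given $u$, so Lemma 3(2) bounds the expected squared norm it discards by $C\varepsilon^2$. Summing over rounds proves all three bounds. ∎

### A.4 Measuring one block (Lemma 5)

Put $z=\varepsilon m/p$, so that $z/\varepsilon^2\ge1$. If $z\le1$, average $\lceil z/\varepsilon^2\rceil=O(\varepsilon^{-2}\log(1+z))$ block probes. The MSE is at most $m\varepsilon^2/z=\varepsilon p$.

If $z>1$, use a median of means (Nemirovsky & Yudin, 1983). Let $r$ be the least odd integer with $r\ge4+\log_2z$. Form $r$ independent means of $\lceil16/\varepsilon^2\rceil$ probes each, and write their coordinatewise median as $\phi+\xi$. For $u\ge\varepsilon$, Chebyshev's inequality and a union bound over majorities give
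$$\Pr(|\xi_i|>u)\le2^r\big(\varepsilon^2/(16u^2)\big)^{r/2}=\big(\varepsilon/(2u)\big)^r.$$
Integrating,
$$\mathbb E(|\xi_i|-\varepsilon)_+^2\le\int_\varepsilon^\infty2u\Big(\frac{\varepsilon}{2u}\Big)^rdu=\frac{2^{1-r}\varepsilon^2}{r-2}\le\frac{\varepsilon^2}{z}=\frac{\varepsilon p}{m}.$$

Apply the soft threshold $t\mapsto\operatorname{sign}(t)(|t|-\varepsilon)_+$ to each coordinate of the median. When $|\xi_i|\le\varepsilon$, the result lies between $0$ and $\phi_i$ and within $2\varepsilon$ of $\phi_i$. The map is 1-Lipschitz, so in general
$$|\widehat\phi_i-\phi_i|\le\min\{|\phi_i|,2\varepsilon\}+(|\xi_i|-\varepsilon)_+.$$
Hence $\mathbb E(\widehat\phi_i-\phi_i)^2\le4\varepsilon|\phi_i|+2\varepsilon p/m$. Sum over $i$. ∎

### A.5 The upper bound (Theorem 6)

If $J\le1/\varepsilon$, take $A=[J]$. Otherwise obtain $A$ from Lemma 4, and note that $K\ge1/(2\varepsilon)$. In both cases $\mathbb E\lceil|A|/K\rceil=O(1)$, the selection uses $O(\varepsilon^{-2}K\log(1+\varepsilon J))$ expected probes, and returning zero outside $A$ contributes MSE $O(\varepsilon)$.

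Let $p$ attain $G:=G_\varepsilon(m_{(1)},\dots,m_{(K)})$. Split $A$ into $\lceil|A|/K\rceil$ groups of at most $K$ blocks. In each group, apply Lemma 5 with fresh probes to the $j$th largest block, using the share $p_j$. That block has size at most $m_{(j)}$, so a group uses $O(G/\varepsilon^2)$ probes. Given $A$, the MSE on the selected blocks is at most $4\varepsilon\|q\|_1+2\varepsilon\lceil|A|/K\rceil$. Take expectations and use (1). ∎

### A.6 The layered family (Lemma 7)

For nonempty $T$, the function $S\mapsto-\mathbf 1\{T\subseteq S\}$ is submodular and vanishes at $\varnothing$. So $F_\theta$ is submodular with values in $[-1,0]$. Blocks before $j(S)$ contribute in full and blocks after it contribute nothing, which gives (4).

Each $h_j(U)=-\theta(U)$ is modular, so its base polytope is a single point. Every subgradient restricts to that point on $B_j$, and therefore equals $-\theta$. ∎

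### A.7 Disjoint regions (Lemma 8)

**Step 1, parameters.** For $L>0$ and each region $\nu$, the equation
$$Lp_\nu=\log(1+n_\nu/\kappa_\nu),\qquad\kappa_\nu=1+p_\nu/\varepsilon,$$
has a unique root $p_\nu>0$. This root decreases continuously from $\infty$ to $0$ as $L$ grows. Fix $L$ so that $\sum_\nu p_\nu=1$. Since $k\varepsilon\le1$, we have $\sum_\nu\varepsilon\kappa_\nu\le2$. The shares $\varepsilon\kappa_\nu/2$ are thus feasible, and
$$G_\varepsilon(n_1,\dots,n_k)\le\sum_\nu\log(1+2n_\nu/\kappa_\nu)\le2L.\tag{6}$$

Set
$$r_\nu=\min\{\lfloor\kappa_\nu\rfloor,\lfloor n_\nu/2\rfloor\}\ge1,\qquad M_\nu=\lfloor n_\nu/r_\nu\rfloor\ge2,\qquad\delta_\nu=\frac\varepsilon2\sqrt{\kappa_\nu/r_\nu}.$$
We claim that $(r_\nu/\kappa_\nu)\log M_\nu\ge Lp_\nu/5$. If $r_\nu=\lfloor\kappa_\nu\rfloor$, this follows from $r_\nu/\kappa_\nu\ge1/2$ and $1+n_\nu/\kappa_\nu\le M_\nu+2\le M_\nu^2$. Otherwise $r_\nu\ge n_\nu/3$, and the left side is at least $\frac{\log2}{3}\,n_\nu/\kappa_\nu\ge Lp_\nu/5$. The definitions and the claim give
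$$\sum_\nu r_\nu\delta_\nu\le1,\qquad r_\nu\delta_\nu^2\ge\frac{\varepsilon p_\nu}{4},\qquad\frac{\log M_\nu}{\delta_\nu^2}\ge\frac{4Lp_\nu}{5\varepsilon^2}.\tag{7}$$

**Step 2, the prior.** In region $\nu$, fix $r_\nu$ disjoint groups of $M_\nu$ elements. Independently in each group, choose one uniform element $X$ and set $\theta_X=\delta_\nu$. Set all other coordinates to zero. By (7), $\|\theta\|_1\le1$. By Lemma 7, the loss is $\|\widehat q+\theta\|_2^2$.

Fix a procedure with finite cost $T$ and MSE at most $\varepsilon/160$. In each group, let $\widehat X$ minimize $\widehat q_i$. If $\widehat X\ne X$, the errors at these two coordinates differ by at least $\delta_\nu$. The squared error on the group is then at least $\delta_\nu^2/2$.

Call a region *resolved* if some group in it has $\Pr(\widehat X=X)\ge0.9$ under the prior. An unresolved region contributes at least $r_\nu\delta_\nu^2/20\ge\varepsilon p_\nu/80$ to the average MSE. Hence
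$$\sum_{\nu\text{ resolved}}p_\nu\ge1/2.\tag{8}$$

**Step 3, information.** Say that $S\ne[n]$ *touches* a region if block $j(S)$ belongs to it. The full set touches none. Let $N_\nu$ count the duels in which some set touches region $\nu$, so that $\sum_\nu\mathbb EN_\nu\le2T$.

Suppose $\theta'$ is obtained from $\theta$ by moving one spike within region $\nu$. By (4), this changes the value of a touching set by at most $\delta_\nu$ and leaves all other values unchanged. The logistic log-partition function has second derivative at most $1/4$, so the binary relative entropy satisfies $\mathrm{kl}(\sigma(u),\sigma(u'))\le(u-u')^2/8$. A touching duel therefore has divergence at most $b^2\delta_\nu^2/2$, and any other duel has divergence zero.

For a stopped adaptive experiment, the expected sum of these divergences bounds the binary relative entropy of any observable event $E$ (Kaufmann et al., 2016, Lemma 1). Thus
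$$\mathrm{kl}\big(P_\theta(E),P_{\theta'}(E)\big)\le\tfrac12b^2\delta_\nu^2\,\mathbb E_\theta N_\nu.\tag{9}$$

Take a group witnessing that $\nu$ is resolved. Draw $\theta$ from the prior, and obtain $\theta'$ by resampling that group's spike. Apply (9) to $E=\{\widehat X=X(\theta)\}$ and average, using joint convexity of $\mathrm{kl}$. The first probability averages to at least $0.9$. The second averages to $1/M_\nu$, because $\theta'$ is independent of $X(\theta)$. Moreover,
$$\mathrm{kl}(0.9,1/M)\ge0.9\log M-0.33\ge0.4\log M\qquad(M\ge2).$$
With (7), this gives
$$\mathbb EN_\nu\ge\frac{0.8\log M_\nu}{b^2\delta_\nu^2}\ge\frac{0.64\,Lp_\nu}{b^2\varepsilon^2}.$$
Summing over resolved regions and using (8) and (6) yields $T\ge0.08\,G_\varepsilon(n_1,\dots,n_k)/(b^2\varepsilon^2)$. ∎

### A.8 The lower bound (Theorem 9)

The map $p\mapsto\log(1+z/p)$ is convex and decreasing. Equal shares are therefore optimal for $k$ equal sizes:
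$$G_\varepsilon(m,\dots,m)=k\log(1+\varepsilon km).\tag{10}$$
Put $P=K\log(1+\varepsilon J)$. We make two choices of regions, with values $G_1$ and $G_2$ of $G_\varepsilon$.

If $J\ge2$, take $k=\min\{K,\lfloor J/2\rfloor\}\ge K/3$ intervals of $\lfloor J/k\rfloor$ blocks each. Each contains at least $\max\{2,J/(2k)\}$ elements. By (10) and monotonicity in the sizes, $G_1\ge k\log(1+\varepsilon J/2)\ge P/6$. If $J=1$, the single region $[n]$ gives $G_1\ge P$.

For the second choice, take the nonsingleton blocks among the $K$ largest, with $G_2=0$ if there are none. Halving their optimal shares and giving each singleton the share $1/(2K)$ shows that
$$G_\varepsilon(m_{(1)},\dots,m_{(K)})\le2G_2+K\log(1+2\varepsilon K)\le2G_2+2P.$$
Thus $\Lambda_x(\varepsilon)\le3P+2G_2\le20\max\{G_1,G_2\}$. Apply Lemma 8 to the better choice. ∎

### A.9 The sensing law (Theorem 10 and Corollary 11)

Let $a\ge1$ be an integer with $a\varepsilon\le1$. We show that
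$$\Lambda_x(a\varepsilon)/a\le\Lambda_x(\varepsilon)\le4a\,\Lambda_x(a\varepsilon).\tag{11}$$
Let $K'$ be the value of $K$ at $a\varepsilon$, so that $K'\le K\le2aK'$. The first inequality follows from $\log(1+az)\le a\log(1+z)$.

For the second, let $p$ be optimal at $a\varepsilon$. Split the $K$ largest blocks into at most $2a$ groups of size at most $K'$, and give the $j$th largest block of each group the share $p_j/(2a)$. Each group contributes at most $2G_{a\varepsilon}(m_{(1)},\dots,m_{(K')})$. Also $K\log(1+\varepsilon J)\le2aK'\log(1+a\varepsilon J)$. This proves (11).

Theorem 10 now follows from Theorem 6 at accuracy $\varepsilon/\lceil C\rceil$ and Theorem 9 at accuracy $160\varepsilon$.

For Corollary 11(1), uniform shares and Jensen's inequality bound the second term of (2) by $K\log(1+n\varepsilon)$. The first term has the same bound. For equal blocks, (10) gives
$$\Lambda_x(\varepsilon)=K\log\big[(1+\varepsilon J)(1+\varepsilon Kn/J)\big]\ge K\log(1+n\varepsilon/2),$$
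because either $K=J$ or $\varepsilon K\ge1/2$.

For Corollary 11(2), we have $J\le\Sigma\le1/\varepsilon$, so $K=J$. The shares $p_j^*=\sqrt{m_j}/\Sigma$ give $\Lambda_x(\varepsilon)\le2\varepsilon\Sigma^2$. Conversely, for any feasible $p$, the indices with $p_j\le2p_j^*$ carry $p^*$-mass at least $1/2$. Each contributes at least
$$\log(1+\varepsilon\Sigma\sqrt{m_j}/2)\ge\varepsilon\Sigma^2p_j^*/4,$$
since $\varepsilon\Sigma\sqrt{m_j}\le1$. Hence $\Lambda_x(\varepsilon)\ge\varepsilon\Sigma^2/8$. ∎

### A.10 Small bias at reduced cost (Lemma 12)

Let $\ell=\lfloor\log_2(1/\varepsilon)\rfloor$ and $\delta_k=2^k\varepsilon$ for $0\le k\le\ell$. Let $X_k$ be the estimator at accuracy $\delta_k$, and put $X_{\ell+1}=0$. Take independent variables $\Delta_k$ distributed as $X_k-X_{k+1}$. Then $\mathbb E\|\Delta_k\|_2^2=O(\delta_k)$. For $k=\ell$ this uses $\|q\|_2\le2$ and $\delta_\ell>1/2$.

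Draw independent Bernoulli variables $\zeta_k$ with means $\pi_k=\min\{1,(k+1)^2\delta_k\}$, and set
$$Y=\sum_{k=0}^{\ell}\zeta_k\Delta_k/\pi_k.$$
Compute $\Delta_k$ only if $\zeta_k=1$. The means telescope to $\mathbb EY=\mathbb EX_0$, so the squared bias is $O(\varepsilon)$. The variance is at most
$$C\sum_k\delta_k/\pi_k\le C\sum_k\big(\delta_k+(k+1)^{-2}\big)=O(1).$$
The expected number of probes is at most
$$C\sum_{k\ge0}(k+1)^2(2^k\varepsilon)^{1-a}\big[k+1+\log(2+n\varepsilon)\big]=O\big(\varepsilon^{1-a}\log(2+n\varepsilon)\big).\qquad∎$$

### A.11 Projection (Theorem 13)

**The iteration.** Let $g^*=\Pi_{B(F)}(v)$ and $\mathcal D=\{u:\|u\|_1\le2\}\supseteq B(F)$. Start at $u_0=0$. At step $t$, choose $x_t$ with $\|x_t-(v-u_t)\|_\infty\le\varepsilon$. Draw $Y_t$ satisfying (5) for $q_t=q_{x_t}$, conditionally on the past, and set
$$u_{t+1}=\Pi_{\mathcal D}\big((1-\gamma_t)u_t+\gamma_tY_t\big),\qquad\gamma_t=\frac2{t+2}.$$

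The base $q_t$ maximizes $\langle\cdot,x_t\rangle$ over $B(F)$, and $\|q_t-g^*\|_1\le4$. Hence $\langle q_t-g^*,v-u_t\rangle\ge-4\varepsilon$. Optimality of the projection gives $\langle q_t-g^*,v-g^*\rangle\le0$. Subtracting,
$$\langle q_t-g^*,u_t-g^*\rangle\le4\varepsilon.$$

Let $d_t=\mathbb E\|u_t-g^*\|_2^2$, and let $e_t$ be the conditional bias of $Y_t$. Projection onto $\mathcal D$ is nonexpansive, and $2\langle e_t,u_t-g^*\rangle\le\|e_t\|_2^2+\|u_t-g^*\|_2^2$. Expanding the square gives
$$d_{t+1}\le(1-\gamma_t)^2d_t+\gamma_t(1-\gamma_t)(d_t+C\varepsilon)+C\gamma_t^2\le(1-\gamma_t)d_t+C\gamma_t\varepsilon+C\gamma_t^2.$$
By induction, $d_t\le C\varepsilon+4C/(t+2)$ for $t\ge1$. Thus $\lceil1/\varepsilon\rceil$ steps give MSE $O(\varepsilon)$, and a constant rescaling of $\varepsilon$ gives the required accuracy. It remains to produce $Y_t$.

**General $v$.** Take $x_t=v-u_t$. If $n\varepsilon\ge1$, Theorem 6 and the bound $\Lambda_{x_t}(\delta)\le2\delta^{-1}\log(1+n\delta)$ from A.9 allow Lemma 12 with $a=3$. The total is $O(\varepsilon^{-3}\log(1+n\varepsilon))$ probes.

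If $n\varepsilon<1$, average $n$ probes of every block. This is unbiased with total variance at most 1, and the whole run uses $O(n^2/\varepsilon)$ probes. Both bounds have the stated order.

**The case $v=0$.** Obtain $x_t$ by rounding $-u_t$ toward zero on the grid $\varepsilon\mathbb Z$. Let $n_k$ be the number of coordinates at level $k\varepsilon$. Then $\sum_k|k|n_k\le2/\varepsilon$. For $\Sigma_t=\sum_{k\ne0}\sqrt{n_k}$, Cauchy–Schwarz gives
$$\Sigma_t^2\le\Big(\sum_{k\ne0}|k|n_k\Big)\sum_{0<|k|\le2/\varepsilon}\frac1{|k|}=O\big(\varepsilon^{-1}\log(2/\varepsilon)\big).$$
On each nonempty level $k\ne0$, average $\lceil\Sigma_t\sqrt{n_k}\rceil$ block probes. These estimates are unbiased, have total variance at most 1, and use at most $2\Sigma_t^2$ probes.

On level zero, use Lemma 5 with $p=1$ inside Lemma 12 with $a=2$. This takes $O(\varepsilon^{-1}\log(2+n\varepsilon))$ expected probes. Summing over the steps gives $O(\varepsilon^{-2}\log(n+1/\varepsilon))$.

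**Lower bounds.** Take $v_i=-3i$, and let $g$ be the greedy vector for the order $1,\dots,n$. Since $|g_i|\le1$, the coordinates of $v-g$ strictly decrease. So $g$ maximizes $\langle\cdot,v-g\rangle$ over $B(F)$, which means that $g=\Pi_{B(F)}(v)$. Corollary 11(1) with $J=n$ gives the first lower bound.

The minimum-norm base lies in $B(F)=\partial f(0)$. Estimating it therefore costs at least $Q_0^{\rm any}(\varepsilon)$, and Corollary 11(1) with $J=1$ gives the second. ∎

### A.12 Restricted designs (Proposition 14)

Let $T$ be the cost, $k=\lfloor J/2\rfloor$, and $\delta=\sqrt{20\varepsilon}\le1$. Use the $k$ regions $B_{2\nu-1}\cup B_{2\nu}$. Under $F=0$, some region has $\mathbb EN_\nu\le2T/k$. Fix it, and choose $i\in B_{2\nu-1}$ and $i'\in B_{2\nu}$.

For a nonadaptive procedure, the bound on $\mathbb EN_\nu$ holds under every objective. Compare the layered objectives with $\theta=\delta e_i$ and $\theta=\delta e_{i'}$.

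For a procedure using only compatible sets, compare $F=0$ with the directed cut $F'(S)=\delta\mathbf 1\{i\in S,\ i'\notin S\}$. The extension of $F'$ is $\delta(x_i-x_{i'})_+$, so its only subgradient at $x$ is $\delta(e_i-e_{i'})$. A compatible set with $F'(S)\ne0$ contains $H_{2\nu-1}$ and omits $i'$, so it touches region $\nu$.

In both cases, the two objectives differ only on queried sets that touch the region, and there by at most $\delta$. Their subdifferentials are single points at squared distance $2\delta^2$. Choosing the point nearer to $\widehat q$ errs only if the loss is at least $\delta^2/2=10\varepsilon$, which has probability at most $0.1$ under either objective. As in (9),
$$1<\mathrm{kl}(0.9,0.1)\le\tfrac12b^2\delta^2\cdot\frac{2T}{k}=\frac{20\,b^2\varepsilon T}{k}.\qquad∎$$
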